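# Optimal δ-independent Mean Estimation for Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much accuracy a heavy-tailed mean estimator loses when it is not told the confidence level. Suppose that the $(1+\varepsilon)^{th}$ central moment is at most a known $\upsilon_\varepsilon$. Tuned to a confidence $\delta$, the Catoni-type estimator of Bhatt et al. (2022) has a confidence radius asymptotic to

$$L_\varepsilon\,\upsilon_\varepsilon^{\frac1{1+\varepsilon}}\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac{\varepsilon}{1+\varepsilon}},$$

with an optimal constant $L_\varepsilon$. We show that for an estimator that must serve all $\delta$ at once, the optimal constant is a number $M_\varepsilon$ given by an explicit two-variable maximization. The ratio $M_\varepsilon/L_\varepsilon$ exceeds one for every $\varepsilon<1$ and tends to two as $\varepsilon\to0$. A reweighted empirical mean comes arbitrarily close to $M_\varepsilon$, with a non-asymptotic bound that holds in any separable Hilbert space and under martingale dependence. On the real line, we further find the exact trade-off between typical error and high-confidence error. Finally, we show that $M_\varepsilon$ also determines the worst-case cost of identifying the better of two arms.

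## 1. Introduction

An estimate of a mean is often computed once and then used at several confidence levels. A bandit algorithm, for instance, needs large errors to be very rare so that its answer is correct, and typical errors to be small so that it stops early. The underlying problem is to design one estimator $\widehat\mu_n$, with radii $\varrho(n,\delta)$ as small as possible, such that $\mathbb P\{\|\widehat\mu_n-\mu\|>\varrho(n,\delta)\}\le\delta$ over a whole range of $\delta$.

Unless stated otherwise, $\{X_i\}_{i=1}^n$ are i.i.d with values in a separable real Hilbert space $\mathcal H\neq\{0\}$. The main question is already present for $\mathcal H=\mathbb R$. For known $\varepsilon\in(0,1]$ and $\upsilon_\varepsilon>0$, we assume

$$\mathbb EX_1=\mu,\qquad \mathbb E\|X_1-\mu\|^{1+\varepsilon}\le\upsilon_\varepsilon. \tag{1}$$

We write $p=1+\varepsilon$ and $q=(1+\varepsilon)/\varepsilon$, so that $1/p+1/q=1$.

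### 1.1. δ-dependent Estimators

On the real line, Catoni (2012) for $\varepsilon=1$ and Bhatt et al. (2022) for $\varepsilon<1$ obtain the radius $(1+o(1))L_\varepsilon\upsilon_\varepsilon^{1/p}(\log(2/\delta)/n)^{1/q}$, where

$$L_\varepsilon^p=p^{p/2}(1-\varepsilon)^{\frac{1-\varepsilon}2}=\sup_{0<\vartheta<1}\frac{2\vartheta^{1-\varepsilon}}{1+\vartheta^2}. \tag{2}$$

Here $0^0=1$, and $1\le L_\varepsilon\le\sqrt2$. Van Parys and Zwart (2026) prove that $L_\varepsilon$ cannot be improved. All of these estimators take the confidence level, or an equivalent error margin, as an input.

### 1.2. δ-independent Estimators

Bhatt et al. (2022, Corollary 3.3) also give an estimator that does not use $\delta$. Its radius grows like $\log(1/\delta)$ instead of $(\log(1/\delta))^{1/q}$. Intersecting confidence intervals, as in Devroye et al. (2016), restores the order but doubles the constant. This leads to our question:

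> *Under infinite variance, can one estimator attain $L_\varepsilon$ at every confidence level? If not, what is the best constant?*

### 1.3. Main Contributions

(i) We identify the best constant $M_\varepsilon$ for $\delta$-independent estimators, and show that $M_\varepsilon>L_\varepsilon$ exactly when $\varepsilon<1$ (Lemma 3.2, Theorem 3.3, Corollary 4.2). The upper bound rests on two ideas: (a) a sharp self-normalized counterpart of Catoni's inequality; (b) weights that enforce the moment bound on the sample at no cost in that inequality.

(ii) We show that any reduction of the high-confidence constant below $M_\varepsilon$ is paid for, one for one, in typical error (Theorem 4.1). On the real line this trade-off is exact down to $L_\varepsilon$.

(iii) The upper bounds are dimension-free. Along the way, we prove that the $\delta$-dependent bound also holds in Hilbert space, with the same $L_\varepsilon$ and the same $\log(2/\delta)$ (Theorem 2.1).

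(iv) For two arms, we obtain a best arm identification algorithm whose worst-case sample complexity is arbitrarily close to optimal, including the constant, when the gap and $\delta$ are small (Theorem 6.1).

### 1.4. Overview of Previous Work

The optimal order under (1) goes back to Bubeck et al. (2013) and Devroye et al. (2016). The latter paper develops the distinction between single-$\delta$ and multiple-$\delta$ estimators, and obtains nearly optimal multiple-$\delta$ estimators under bounded kurtosis. The coefficient behind $L_\varepsilon$ also appears in Lee et al. (2020). Lee and Valiant (2022) attain $\sqrt2$ without knowing the variance, with an estimator that depends on $\delta$.

Dimension-free bounds are given by Minsker (2015), Catoni and Giulini (2018) and, for infinite variance and martingale dependence, Whitehouse et al. (2024). Minsker (2018) applies Catoni's influence functions to matrices. Our optimality claims concern the class (1), in which no further information about directional moments is available.

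Several of our tools have precedents. The hyperbolic cosine of the norm is the potential used by Pinelis (1994). The case $\varepsilon=1$ of our scalar inequality is due to Delyon (2009). The weights are of empirical likelihood type (Owen, 2001), and related dual expressions are used for heavy-tailed bandits by Agrawal et al. (2020). The lower bounds use the change of measure of Bahadur (1960).

## 2. Key Ideas from a Fixed Confidence Level

Let $C_\varepsilon=\varepsilon^\varepsilon p^{-p}L_\varepsilon^p$. By Bhatt et al. (2022, Lemma 3.1), this is the least coefficient for which $(1+C_\varepsilon|x|^p)^2\ge1+x^2$ on $\mathbb R$. Equivalently,

$$e^{\operatorname{arcsinh}x}=x+\sqrt{1+x^2}\le1+x+C_\varepsilon|x|^p,\qquad x\in\mathbb R. \tag{3}$$

We use the radial influence function $\Psi(x)=\operatorname{arcsinh}(\|x\|)\,x/\|x\|$, with $\Psi(0)=0$. For $0<\lambda<1/q$, put

$$\varrho(\lambda)=\upsilon_\varepsilon^{1/p}\frac{L_\varepsilon\lambda^{1/q}}{1-L_\varepsilon\lambda^{1/q}},\qquad \alpha=\frac{q\lambda}{\varrho(\lambda)},$$

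and let Catoni's estimator $\widehat\mu_c(\lambda)$ be the unique solution $\theta$ of $\sum_{i=1}^n\Psi(\alpha(X_i-\theta))=0$.

**Theorem 2.1.** *Under (1), for every $n\geq 1$ and $0<\lambda<1/q$,*

$$\mathbb P\{\|\widehat\mu_c(\lambda)-\mu\|\ge\varrho(\lambda)\}\le2e^{-n\lambda}.$$

The choice $\lambda=\log(2/\delta)/n$ gives the constant $L_\varepsilon$ in every dimension.

To first order, the radius is $C_\varepsilon\alpha^\varepsilon\upsilon_\varepsilon+\log(2/\delta)/(\alpha n)$. The first term bounds the bias caused by damping large observations, and the amount of damping is fixed in advance by $\delta$. A $\delta$-independent estimator has to read this amount from the data. We will damp only when the sample violates the moment bound.

## 3. A δ-independent Estimator for Heavy Tails

For $u\ge0$, let $\kappa(u)=u\log u-u+1$, with $\kappa(0)=1$. For $u\ne1$, let $\varphi(u)=|u-1|^p/\kappa(u)^\varepsilon$. Define

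$$M_\varepsilon^p=\sup_{0\le u_1<1<u_2}\frac{(u_2-1)\varphi(u_1)+(1-u_1)\varphi(u_2)}{u_2-u_1},\qquad B_\varepsilon=\varepsilon^\varepsilon p^{-p}M_\varepsilon^p. \tag{4}$$

The following lemma takes the place of (3).

**Lemma 3.1.** *The minimum of $a+b$ over all $a,b\ge0$ satisfying*

$$e^{x-a|x|^p}\le1+x+b|x|^p\quad\text{for all }x\in\mathbb R \tag{5}$$

*is attained and equals $B_\varepsilon$.*

**Lemma 3.2.** *For every $\varepsilon\in(0,1]$,*

$$3^{\frac{1-\varepsilon}{2(1+\varepsilon)}}L_\varepsilon\le M_\varepsilon\le2^{\frac1{1+\varepsilon}}.$$

*In particular, $M_1=L_1$, and $L_\varepsilon<M_\varepsilon<2L_\varepsilon$ for $\varepsilon<1$. Moreover, $M_\varepsilon/L_\varepsilon\to2$ as $\varepsilon\to0$.*

**Algorithm 1** Moment-constrained Reweighting

1. **Input**: $\{X_i\}_{i\le n}$, $\varepsilon$, $\upsilon_\varepsilon$, and a slack $\tau\in(0,1/10]$.
2. Compute the pilot $\widetilde\mu=\widehat\mu_c\big((\tau/2)^q\big)$.
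3. For integers $j\ge0$, set $w_i(j)=\Big(1+\dfrac{j\|X_i-\widetilde\mu\|^p}{n\upsilon_\varepsilon}\Big)^{-1}$.
4. Let $J$ be the smallest $j$ with $\frac1n\sum_iw_i(j)\|X_i-\widetilde\mu\|^p\le(1+2\tau)^p\upsilon_\varepsilon$.
5. **Output**: $\widehat\mu_\tau=\widetilde\mu+\frac1n\sum_iw_i(J)(X_i-\widetilde\mu)$.

No step involves $\delta$. The condition in Step 4 is monotone in $j$ and holds at $j=n$, so $J$ can be found by bisection.

**Theorem 3.3** (Main Result)**.** *Assume (1). For every $\delta\in(0,1)$ such that*

$$n\ge\Big(\frac2\tau\Big)^{\frac{1+\varepsilon}\varepsilon}\log\frac{13}{\tau\delta},$$

*the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\|\widehat\mu_\tau-\mu\|<(1+3\tau)\,M_\varepsilon\,\upsilon_\varepsilon^{\frac1{1+\varepsilon}}\Big(\frac{\log(13/(\tau\delta))}{n}\Big)^{\frac{\varepsilon}{1+\varepsilon}}. \tag{6}$$

In the proof, the coefficient $b$ in (5) multiplies the population moment, while $a$ multiplies the weighted sample moment, which Step 4 controls. Reweighting adds a further cost to the exponential bound. However, weight is removed only while the sample moment is too large, and the improbability of that excess covers the cost.

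**Remark 1.** When $J=0$, the output is exactly the empirical mean. For any fixed distribution satisfying (1), this happens with probability tending to one, by Theorem 2.1 and the law of large numbers.

### 3.1. Comparison with known bounds

Compared with Bhatt et al. (2022, Corollary 3.3), the bound (6) reduces the power of $\log(1/\delta)$ from $1$ to $\varepsilon/(1+\varepsilon)$. Compared with intersecting Catoni intervals, it replaces $2L_\varepsilon$ by a constant arbitrarily close to $M_\varepsilon$. Table 1 indicates the size of the remaining gap to $L_\varepsilon$, which the next section shows to be unavoidable.

| $\varepsilon$ | 1/4 | 1/2 | 3/4 |
|---|---|---|---|
| $L_\varepsilon$ (rounded) | 1.03 | 1.09 | 1.20 |
| $M_\varepsilon$ is at least | 1.55 | 1.38 | 1.33 |
| pair $(u_1,u_2)$ | (0, 25) | (0.02, 9) | (0.15, 4) |

*Table 1.* Lower bounds on $M_\varepsilon$, obtained by substituting the listed pairs in (4).

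## 4. Optimality of the Constant

Fix a sequence $\ell_n\to\infty$ with $\ell_n/n\to0$, and let $r_n=\upsilon_\varepsilon^{1/p}(\ell_n/n)^{1/q}$. Call a pair of positive numbers $(A_0,A_1)$ *attainable* if there are estimators $T_n$ such that, for all large $n$ and all distributions satisfying (1),

$$\mathbb P\{\|T_n-\mu\|>A_0r_n\}\le\tfrac12,\qquad \mathbb P\{\|T_n-\mu\|>A_1r_n\}\le e^{-\ell_n}.$$

The estimators are allowed to depend on $\ell_n$.

**Theorem 4.1.** *Every attainable pair satisfies*

$$A_0+A_1\ge M_\varepsilon\qquad\text{and}\qquad A_1\ge L_\varepsilon.$$

*Conversely, if $\mathcal H=\mathbb R$ and both inequalities are strict, then $(A_0,A_1)$ is attainable.*

The second inequality is the bound of van Parys and Zwart (2026). We include a short proof for the present regime. By the first inequality, when $\varepsilon<1$, any estimator achieving $L_\varepsilon$ at high confidence has a worst-case median error of at least $(M_\varepsilon-L_\varepsilon-o(1))r_n$. This exceeds the optimal order $n^{-1/q}$ by an unbounded factor.

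**Corollary 4.2.** *Consider the numbers $A$ for which there are estimators $T_n$ and constants $K\ge1$, $c>0$ such that*

$$\mathbb P\Big\{\|T_n-\mu\|>A\upsilon_\varepsilon^{1/p}\big(\log(K/\delta)/n\big)^{1/q}\Big\}\le\delta$$

*for all large $n$, all $\delta\in[e^{-cn},1)$ and all distributions satisfying (1). Their infimum is $M_\varepsilon$.*

## 5. Extension to non-i.i.d

**Proposition 5.1.** *Theorems 2.1 and 3.3 hold unchanged if $\{X_i\}$ is adapted to a filtration $\{\mathcal F_i\}$ with*

$$\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu,\qquad\mathbb E[\|X_i-\mu\|^p\mid\mathcal F_{i-1}]\le\upsilon_\varepsilon.$$

The lower bounds use only real i.i.d data. Hence neither dimension nor this form of dependence changes the price $M_\varepsilon/L_\varepsilon$.

## 6. Application: Best Arm Identification with Fixed Confidence

Consider two independent arms with real i.i.d rewards satisfying (1), whose means differ by an unknown $\Delta>0$. An algorithm is *$\delta$-correct* if, on every such instance, it stops almost surely and returns the better arm with probability at least $1-\delta$. Let $N$ be its total number of pulls.

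**Algorithm 2** Phase-based Comparison

For phases $m=1,2,\dots$:

1. Set $\lambda_m=(\tau/2)^q(1+\tau)^{-m}$ and $n_m=\lceil\lambda_m^{-1}\log(338m^2/(\tau^2\delta))\rceil$.
2. Pull each arm until it has $n_m$ samples, and apply Algorithm 1 to each arm.
3. If the estimates differ by more than $\varrho_m=(1+3\tau)M_\varepsilon(2\upsilon_\varepsilon)^{1/p}\lambda_m^{1/q}$, stop and return the arm with the larger estimate.

**Theorem 6.1** (Sample Complexity)**.** *Algorithm 2 is $\delta$-correct. If $\Delta\le\tau\upsilon_\varepsilon^{1/p}/2$, then*

$$\limsup_{\delta\to0}\frac{\mathbb EN}{\log(1/\delta)}\le(1+\tau)(1+3\tau)^q\,\upsilon_\varepsilon^{1/\varepsilon}\Big(\frac{2M_\varepsilon}\Delta\Big)^q.$$

*Conversely, for every $0<A<M_\varepsilon$ and all sufficiently small $\Delta$, there is an instance with gap $\Delta$ on which every $\delta$-correct algorithm has*

$$\mathbb EN\ge\upsilon_\varepsilon^{1/\varepsilon}\Big(\frac{2A}{\Delta}\Big)^q\log\frac1{2.4\delta}.$$

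The elimination analysis of Bhatt et al. (2022, Theorem 6.1) gives at best the leading factor $2\upsilon_\varepsilon^{1/\varepsilon}(4L_\varepsilon/\Delta)^q$. This exceeds the optimal one by a factor $2(2L_\varepsilon/M_\varepsilon)^q>2$. Our proof uses the same estimate at one confidence level for correctness and at another to bound the stopping time. The optimality here is in the worst case over instances with a given gap. For instance-wise optimality under non-centered moment bounds, see Agrawal et al. (2020).

## 7. Conclusion & Future Work

We found the optimal constant for mean estimation at all confidence levels under a bounded $(1+\varepsilon)^{th}$ moment, and showed that it exceeds the $\delta$-dependent constant whenever $\varepsilon<1$. The minimum sample size in Theorem 3.3 grows quickly as $\tau$ or $\varepsilon$ decreases, and we have not optimized it. It also remains open whether the whole trade-off in Theorem 4.1 is attainable in dimension two or more.

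## A. Proofs

By rescaling, we take $\upsilon_\varepsilon=1$. Write $Y_i=X_i-\mu$, and interpret $y/\|y\|$ as $0$ when $y=0$. We prove Theorems 2.1 and 3.3 under the conditional assumptions of Proposition 5.1, which proves that proposition as well. The definitions of $C_\varepsilon$ and $B_\varepsilon$ give

$$C_\varepsilon(q/L_\varepsilon)^p=B_\varepsilon(q/M_\varepsilon)^p=q-1. \tag{7}$$

The first lemma transfers scalar inequalities to $\mathcal H$.

**Lemma A.1.** *Let $f,g,h$ be continuous real functions on $[0,\infty)$ with $f(0)=0$, and let $c\in\mathbb R$. Suppose that, for both signs and all $r\ge0$,*

$$e^{\pm f(r)+g(r)}\le\pm cr+h(r).$$

*If $\{y_i\}$ are $\mathcal H$-valued martingale differences with $\mathbb E[h(\|y_i\|)\mid\mathcal F_{i-1}]\le\bar h$, then*

$$\mathbb E\Big[\cosh\Big\|\sum_{i=1}^nf(\|y_i\|)\frac{y_i}{\|y_i\|}\Big\|\cdot\exp\Big(\sum_{i=1}^ng(\|y_i\|)\Big)\Big]\le\bar h^n.$$

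*Proof.* Fix $s,y\in\mathcal H$. Put $r=\|y\|$, $f=f(r)$, $\xi=\langle s/\|s\|,y/r\rangle$ and $\zeta=\xi\tanh\|s\|$. Then $\|s+fy/r\|^2=\|s\|^2+f^2+2\|s\|f\xi$. The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has positive coefficients. Hence

$$\begin{aligned}\cosh\|s+fy/r\|&\le\tfrac{1+\xi}2\cosh(\|s\|+f)+\tfrac{1-\xi}2\cosh(\|s\|-f)\\&=\cosh\|s\|\cdot\Big(\tfrac{1+\zeta}2e^f+\tfrac{1-\zeta}2e^{-f}\Big).\end{aligned}$$

Since $|\zeta|\le1$, the hypothesis gives

$$e^{g(r)}\cosh\|s+fy/r\|\le\cosh\|s\|\cdot(c\zeta r+h(r)).$$

For fixed $s$, the quantity $\zeta r$ is a linear functional of $y$ of norm at most one. Take $y=y_i$ and let $s$ be the sum of the first $i-1$ terms. Then $\zeta r$ has conditional mean zero, and the claim follows by induction. □

**Proof of Theorem 2.1**

Since $L_\varepsilon^pq^{-\varepsilon}=\varepsilon^\varepsilon(1-\varepsilon^2)^{(1-\varepsilon)/2}\le1$, we have $L_\varepsilon\lambda^{1/q}<1$. So $\varrho=\varrho(\lambda)$ is positive and finite. Put $\eta=\alpha\varrho=q\lambda<1$.

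Let $F(r)=\int_0^r\operatorname{arcsinh}x\,dx$. The estimating equation is the first-order condition for the strictly convex, coercive function $\theta\mapsto\sum_iF(\alpha\|X_i-\theta\|)$. It therefore has a unique solution.

Suppose that $\|\widehat\mu_c-\mu\|\ge\varrho$, and let $z$ be the unit vector pointing from $\mu$ to $\widehat\mu_c$. By convexity, the derivative of the objective at $\mu+\varrho z$ in the direction $z$ is non-positive. With $y_i=\alpha Y_i$, this reads

$$\sum_i\langle z,\Psi(y_i-\eta z)\rangle\ge0. \tag{8}$$

We now remove the random direction $z$. Write $\Psi(x)=k(\|x\|^2)x$, where

$$k(s)=\int_0^1\frac{dt}{\sqrt{1+st^2}}=\frac2\pi\int_0^1\!\!\int_0^{\pi/2}\frac{d\phi\,dt}{1+st^2\sin^2\phi}.$$

For $y\in\mathcal H$, put $r=\|y\|$, $\xi=\langle z,y/r\rangle$, $D=r^2-\eta^2$ and $s=r^2+\eta^2-2r\eta\xi$. Then

$$\langle z,\Psi(y-\eta z)\rangle=(r\xi-\eta)k(s)=\frac{(D-s)k(s)}{2\eta}.$$

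For $Z\in[0,1]$, the function $s\mapsto(D-s)/(1+sZ)$ has second derivative $2Z(1+DZ)/(1+sZ)^3$. This is non-negative for $s\geq 0$, because $D\ge-1$. Thus the displayed expression is convex in $\xi\in[-1,1]$, and it lies below its chord:

$$\langle z,\Psi(y-\eta z)\rangle\le\xi f(r)+g(r),\qquad\text{where }\ \pm f(r)+g(r)=\operatorname{arcsinh}(\pm r-\eta).$$

Let $S=\sum_if(\|y_i\|)y_i/\|y_i\|$ and $G=\sum_ig(\|y_i\|)$. Then (8) implies $\|S\|+G\ge0$, and hence $2e^G\cosh\|S\|\ge1$.

By (3), Lemma A.1 applies with $c=1$ and $h(r)=1-\eta+C_\varepsilon(r+\eta)^p$. Note that $\alpha+\eta=q\lambda^{1/p}/L_\varepsilon$. By Minkowski's inequality and (7), we may take

$$\bar h=1-\eta+C_\varepsilon(\alpha+\eta)^p=1-q\lambda+(q-1)\lambda=1-\lambda.$$

Markov's inequality bounds the probability in question by $2(1-\lambda)^n\le2e^{-n\lambda}$. □

**Proof of Lemma 3.2**

The function $(2u+4)\kappa(u)-3(u-1)^2$ vanishes at $u=1$ together with its derivative, and its second derivative is $4\kappa(u)/u\ge0$. It is therefore non-negative. By the weighted AM–GM inequality,

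$$\varphi(u)=|u-1|^{1-\varepsilon}\Big(\frac{(u-1)^2}{\kappa(u)}\Big)^\varepsilon\le(1-\varepsilon)(u+1)+\varepsilon\,\frac{2u+4}3.$$

The right side is affine and equals $2$ at $u=1$. Hence $M_\varepsilon^p\le2$.

For the lower bound, take $u_1=e^{-2y}$ and $u_2=e^{2y}$ with $y>0$, and put $k_j=\kappa(u_j)/|u_j-1|$. Direct calculation gives

$$k_1+k_2=2y,\qquad\frac{(u_2-1)(1-u_1)}{u_2-u_1}=\tanh y.$$

The expression in (4) equals $(k_1^{-\varepsilon}+k_2^{-\varepsilon})\tanh y$. By convexity of $k\mapsto k^{-\varepsilon}$ and the inequality $y\coth y\le1+y^2/3$,

$$M_\varepsilon^p\ge\frac{2\tanh y}{y^\varepsilon}\ge\frac{2y^{1-\varepsilon}}{1+y^2/3}. \tag{9}$$

Setting $y=\sqrt3\,\vartheta$ and using (2) gives $M_\varepsilon^p\ge3^{(1-\varepsilon)/2}L_\varepsilon^p$.

Finally, take $y=1/\varepsilon$ in the first inequality of (9). Together with the upper bound, this shows that $M_\varepsilon\to2$ as $\varepsilon\to0$, while $L_\varepsilon\to1$. □

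**Proof of Lemma 3.1**

Let $c=\varepsilon^\varepsilon p^{-p}$. Since $e^y-1=\sup_{u\ge0}(uy-\kappa(u))$, inequality (5) is equivalent to

$$(u-1)x-(au+b)|x|^p\le\kappa(u)\qquad\text{for all }u\ge0,\ x\in\mathbb R.$$

This is automatic for $u=1$. For $u\ne1$, the supremum of the left side over $x$ is $\big(c|u-1|^p/(au+b)\big)^{1/\varepsilon}$. So (5) is equivalent to

$$au+b\ge c\,\varphi(u)\qquad\text{for all }u\ge0,\ u\ne1. \tag{10}$$

Averaging (10) at $u_1$ and $u_2$ with the weights in (4) gives $a+b\ge cM_\varepsilon^p=B_\varepsilon$.

Conversely, (4) says that

$$\frac{\varphi(u_2)-M_\varepsilon^p}{u_2-1}\le\frac{M_\varepsilon^p-\varphi(u_1)}{1-u_1}\qquad\text{whenever }0\le u_1<1<u_2.$$

Choose $s$ between the supremum of the left side and the infimum of the right side. Then $\varphi(u)\le M_\varepsilon^p+s(u-1)$ for all $u\neq1$. Letting $u\to\infty$ gives $s\ge0$, and taking $u=0$ gives $s\le M_\varepsilon^p$. Thus $a=cs$ and $b=c(M_\varepsilon^p-s)$ are non-negative, satisfy (10), and sum to $B_\varepsilon$. □

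**Proof of Theorem 3.3**

Fix $a,b$ attaining the minimum in Lemma 3.1. Put $\bar\sigma=1+3\tau$ and $\lambda_0=(\tau/2)^q$, and let $0<t\le\tau/\bar\sigma$.

Since $L_\varepsilon\le\sqrt2$ and $\tau\le1/10$, we have $\lambda_0<1/q$ and $\varrho(\lambda_0)\le\tau$. By Theorem 2.1, the event $\mathcal E=\{\|\widetilde\mu-\mu\|\le\tau\}$ satisfies

$$\mathbb P(\mathcal E^c)\le2e^{-n\lambda_0}. \tag{11}$$

For integers $j\ge0$, define

$$\psi_j(y)=\frac{y}{1+\frac jn\|y\|^p},\qquad\chi_j(y)=\frac{\|y\|^p}{1+\frac jn\|y\|^p},$$

$$S_j=\sum_i\psi_j(Y_i),\qquad V_j=\sum_i\chi_j(Y_i),\qquad H_j=\sum_i\log\big(1+\tfrac jn\|Y_i\|^p\big).$$

*An exponential bound for fixed $j$.* Let $\beta=j/n$, $y\in\mathbb R$, $w=(1+\beta|y|^p)^{-1}$ and $U=1+ty+bt^p|y|^p$. By (5) and the inequality $U^w\le wU+1-w$,

$$(1+\beta|y|^p)\,e^{w(ty-at^p|y|^p)}\le\frac{U^w}w\le1+ty+(bt^p+\beta)|y|^p.$$

Lemma A.1 therefore applies with $c=t$ and

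$$f(r)=\frac{tr}{1+\beta r^p},\qquad g(r)=\log(1+\beta r^p)-\frac{at^pr^p}{1+\beta r^p},\qquad h(r)=1+(bt^p+\beta)r^p.$$

Taking $\bar h=\exp(bt^p+\beta)$, we obtain

$$\mathbb EW_j\le1,\qquad W_j:=\cosh(t\|S_j\|)\exp\big(H_j-at^pV_j-nbt^p-j\big). \tag{12}$$

*Consequences of the choice of $J$.* The map $r\mapsto r(1+\beta r^p)^{-1/p}$ is 1-Lipschitz. By Minkowski's inequality, so is

$$\theta\mapsto R_j(\theta):=\Big(\frac1n\sum_i\chi_j(X_i-\theta)\Big)^{1/p}.$$

Work on the event $\mathcal E\cap\{J=j\}$. Since $R_j(\widetilde\mu)\le1+2\tau$, we have $R_j\le\bar\sigma$ on the segment joining $\widetilde\mu$ and $\mu$. In particular,

$$V_j\le n\bar\sigma^p. \tag{13}$$

If $j\ge1$, minimality gives $R_{j-1}(\widetilde\mu)>1+2\tau$, so $R_{j-1}(\mu)>1+\tau$. Using $\log(1+x)\ge x/(1+x)$,

$$H_j\ge H_{j-1}\ge\tfrac{j-1}nV_{j-1}\ge(j-1)(1+\tau). \tag{14}$$

The resulting bound $H_j\ge(j-1)(1+\tau)$ also holds for $j=0$.

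*The effect of the pilot.* Let $T(\theta)=n\theta+\sum_i\psi_j(X_i-\theta)$. Then $T(\widetilde\mu)=n\widehat\mu_\tau$ and $T(\mu)=n\mu+S_j$. For $y\in\mathcal H$, with $w=(1+\beta\|y\|^p)^{-1}$ and $z=y/\|y\|$,

$$I-D\psi_j(y)=(1-w)(I+pw\,z\otimes z).$$

This operator has norm at most $3(1-w)=3\beta\chi_j(y)$. Hence $\|DT\|\le3j\bar\sigma^p$ on the segment. Since $3t\bar\sigma^p\le3\tau\bar\sigma\le1/2$, it follows that

$$tn\|\widehat\mu_\tau-\mu\|\le t\|S_j\|+3t\bar\sigma^p\tau j\le t\|S_j\|+\tau j/2. \tag{15}$$

*Summing over $j$.* Substitute (13)–(15) into the definition of $W_j$. On $\mathcal E\cap\{J=j\}$,

$$\log(2W_j)\ge tn\|\widehat\mu_\tau-\mu\|-nB_\varepsilon\bar\sigma^pt^p+\tau j/2-(1+\tau).$$

By (12) and the bound $2e^{1+\tau}\sum_{j\ge0}e^{-\tau j/2}\le2e^{1.1}(1+2/\tau)\le12.7/\tau$,

$$\mathbb E\big[e^{tn\|\widehat\mu_\tau-\mu\|}\mathbf 1_{\mathcal E}\big]\le\frac{12.7}\tau\exp\big(nB_\varepsilon\bar\sigma^pt^p\big),\qquad0<t\le\tau/\bar\sigma. \tag{16}$$

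*Choice of $t$.* For $0<\lambda\le\lambda_0$, take $t=q\lambda^{1/p}/(M_\varepsilon\bar\sigma)$. This is admissible, because $M_\varepsilon\ge1$ and $q\lambda^{1/p}\le q(\tau/2)^{q-1}\le\tau$ for $q\ge2$. By (7),

$$t\,\bar\sigma M_\varepsilon\lambda^{1/q}=q\lambda,\qquad B_\varepsilon\bar\sigma^pt^p=(q-1)\lambda.$$

Markov's inequality, (11) and (16) now give

$$\mathbb P\{\|\widehat\mu_\tau-\mu\|\ge\bar\sigma M_\varepsilon\lambda^{1/q}\}\le\Big(\frac{12.7}\tau+2\Big)e^{-n\lambda}\le\frac{13}\tau e^{-n\lambda}. \tag{17}$$

Taking $\lambda=\log(13/(\tau\delta))/n$ proves the theorem. □

The lower bounds use the following pair of distributions.

**Lemma A.2.** *Let $0<A<M_\varepsilon$. For all sufficiently small $d>0$, there are distributions $P,Q$ on the same three real points, both satisfying (1), whose means satisfy $\mu_P-\mu_Q=d$ and for which*

$$\mathrm{KL}(P\|Q)\le(d/A)^q,\qquad\mathbb E_P\log^2(dP/dQ)=O(d^q).$$

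*Proof.* For $0<u_1<1<u_2$, let $\pi_1=(u_2-1)/(u_2-u_1)$ and $\pi_2=1-\pi_1$, so that $\sum_j\pi_ju_j=1$. By (4) and the continuity of $\varphi$ at $0$, we can choose $u_1,u_2$ and $c\in(0,1)$ with

$$G:=c\sum_j\pi_j\varphi(u_j)>A^p.$$

Let $s=(d/G)^{1/\varepsilon}$, and for $j=1,2$ put

$$x_j=\frac{\kappa(u_j)}{s(u_j-1)},\qquad m_j=c\,\pi_j|x_j|^{-p}.$$

Let $Q$ and $P$ give $x_j$ the masses $m_j$ and $u_jm_j$ respectively, with the remaining mass at $0$. Both have raw $p^{th}$ moment $c<1$ and mean $O(s^\varepsilon)$. So both satisfy (1) for small $d$. Moreover,

$$\mu_P-\mu_Q=\sum_jm_j(u_j-1)x_j=Gs^\varepsilon=d.$$

The likelihood ratio at $0$ is $1+O(s^p)$. Therefore

$$\mathrm{KL}(P\|Q)=\mathbb E_Q\kappa(dP/dQ)=Gs^p+O(s^{2p})=(1+o(1))\big(d/G^{1/p}\big)^q.$$

For the same reason, the second moment of the log-likelihood ratio is $O(s^p)=O(d^q)$. □

**Proof of Theorem 4.1**

For the lower bounds, we may restrict the distributions to a line and project the estimator onto it. So let $\mathcal H=\mathbb R$.

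*Change of measure.* Suppose that equivalent distributions $P,Q$, depending on $n$, satisfy

$$\limsup_n\frac{n\,\mathrm{KL}(P\|Q)}{\ell_n}<1,\qquad n\,\mathbb E_P\log^2(dP/dQ)=O(\ell_n).$$

By Chebyshev's inequality, there is $\gamma<1$ such that the log-likelihood ratio of the sample is at most $\gamma\ell_n$ with $P^{\otimes n}$-probability tending to one. Hence, for large $n$ and every event $E$,

$$P^{\otimes n}(E)\ge\tfrac12\quad\Longrightarrow\quad Q^{\otimes n}(E)\ge e^{-\gamma\ell_n}\big(\tfrac12-o(1)\big)>e^{-\ell_n}. \tag{18}$$

*The inequality $A_0+A_1\ge M_\varepsilon$.* Suppose it fails, and choose $A_0+A_1<A'<A<M_\varepsilon$. Apply Lemma A.2 with $d=A'r_n$, so that $n\,\mathrm{KL}(P\|Q)\le(A'/A)^q\ell_n$. The event $E=\{|T_n-\mu_P|\le A_0r_n\}$ has $P^{\otimes n}$-probability at least $1/2$. On this event $|T_n-\mu_Q|>A_1r_n$, so $Q^{\otimes n}(E)\le e^{-\ell_n}$. This contradicts (18).

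*The inequality $A_1\ge L_\varepsilon$.* Fix $y>0$ and $c\in(0,1)$. Define $m,x>0$ by

$$2m(\cosh y-1)=c\,\ell_n/n,\qquad2mx^p\cosh y=c.$$

Let $P$ put mass $m$ at each of $\pm x$. Let $Q_\pm$ put mass $me^{\pm y}$ at $x$ and $me^{\mp y}$ at $-x$. In each case the remaining mass is at $0$.

For large $n$, both $Q_\pm$ satisfy (1). Also $n\,\mathrm{KL}(P\|Q_\pm)=(c+o(1))\ell_n$, and the second-moment condition for (18) holds. With $\vartheta=\tanh(y/2)$, the means of $Q_\pm$ are

$$\pm2mx\sinh y=\pm c\Big(\frac{2\vartheta^{1-\varepsilon}}{1+\vartheta^2}\Big)^{1/p}r_n.$$

One of the events $\{T_n\le0\}$ and $\{T_n\ge0\}$ has $P^{\otimes n}$-probability at least $1/2$. Applying (18) with $Q_+$ or $Q_-$ accordingly shows that $A_1r_n\geq 2mx\sinh y$. Let $c\to1$ and use (2).

*Attainability.* Suppose both inequalities are strict. Choose $d\in(0,A_0)$ and $\tau$ such that $(1+3\tau)M_\varepsilon-d<A_1$. Let $T_n$ be the point of $[\widehat\mu_\tau-dr_n,\widehat\mu_\tau+dr_n]$ closest to $\widehat\mu_c=\widehat\mu_c((\ell_n+\log4)/n)$.

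By Theorem 3.3 with $\delta=1/2$, we have $|T_n-\mu|\le(d+o(1))r_n$ with probability at least $1/2$. By Theorems 2.1 and 3.3, with probability at least $1-e^{-\ell_n}$,

$$|\widehat\mu_c-\mu|\le(L_\varepsilon+o(1))r_n,\qquad|\widehat\mu_\tau-\mu|\le((1+3\tau)M_\varepsilon+o(1))r_n.$$

If $T_n=\widehat\mu_c$, the first bound suffices. Otherwise, by symmetry, suppose that $T_n=\widehat\mu_\tau+dr_n<\widehat\mu_c$. Then

$$T_n-\mu\le(L_\varepsilon+o(1))r_n,\qquad\mu-T_n\le((1+3\tau)M_\varepsilon-d+o(1))r_n.$$

Both are below $A_1r_n$ for large $n$. None of the $o(1)$ terms depends on the distribution. □

**Proof of Corollary 4.2**

Theorem 3.3 with small $\tau$, $K=13/\tau$ and $c=\frac12(\tau/2)^q$ shows that every $A>M_\varepsilon$ has the stated property.

Conversely, suppose $A$ has the property, and use it at $\delta=1/2$ and $\delta=e^{-\ell_n}$. This shows that $(\eta,A+\eta)$ is attainable for every $\eta>0$. Theorem 4.1 gives $A\ge M_\varepsilon$. □

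**Proof of Theorem 6.1**

*Correctness.* Let $e_1,e_2$ be the absolute errors of the two estimates computed from the first $n_m$ samples of each arm. They are independent. Apply (16) to both with $t=q\lambda_m^{1/p}/(2^{1/p}M_\varepsilon\bar\sigma)$, for which $t\varrho_m=q\lambda_m$ and $2B_\varepsilon\bar\sigma^pt^p=(q-1)\lambda_m$. Together with (11), this gives

$$\mathbb P\{e_1+e_2\ge\varrho_m\}\le\big((12.7/\tau)^2+4\big)e^{-n_m\lambda_m}\le\frac{\delta}{2m^2}.$$

A wrong decision in phase $m$ requires $e_1+e_2>\varrho_m$. Summing over $m$, the error probability is at most $\delta$.

*Sample complexity.* Let $m_*$ be the first phase with $\varrho_{m_*}<\Delta$. It does not depend on $\delta$. Continuing beyond a phase $m\ge m_*$ requires $e_1+e_2\ge\Delta-\varrho_{m_*}$. By (17) with a sufficiently small fixed $\lambda$, this has probability at most $(26/\tau)e^{-\lambda n_m}$.

The ratios $n_{m+1}/n_m$ are bounded uniformly in $m$ and $\delta$, and $n_m\ge(1+\tau)^m$. Hence

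$$\mathbb EN\le2n_{m_*}+\frac{52}\tau\sum_{m\ge m_*}n_{m+1}e^{-\lambda n_m}=\frac{2\log(1/\delta)}{\lambda_{m_*}}+O(1)\qquad(\delta\to0).$$

The series is finite for every $\delta$, so the algorithm stops almost surely.

Define $\varrho_0$ by the same formula as $\varrho_m$. If $\Delta\le\tau/2$, then $\Delta\le\varrho_0$, and so $\varrho_{m_*-1}\ge\Delta$. This rearranges to

$$2/\lambda_{m_*}\le(1+\tau)\,\bar\sigma^q(2M_\varepsilon/\Delta)^q.$$

*Lower bound.* Choose $A<A'<M_\varepsilon$, and apply Lemma A.2 with constant $A'$ and $d=A'\Delta/(2A)>\Delta/2$. Translate $P$ and $Q$ together so that $\mu_P=\Delta/2$. Then $\mu_Q<0$.

Give the two arms the distribution $P$ and its reflection about $0$. This instance has gap $\Delta$. Replacing $P$ by $Q$ in both arms changes the better arm, and each arm changes by a divergence of at most $(\Delta/(2A))^q$.

For two instances $\nu,\nu'$ with mutually absolutely continuous arms and different best arms, every $\delta$-correct algorithm satisfies

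$$\sum_{k}\mathbb E_\nu[N_k]\,\mathrm{KL}(\nu_k\|\nu'_k)\ge\log\frac1{2.4\delta},$$

where $N_k$ counts the pulls of arm $k$ (Kaufmann et al., 2016, Lemma 1). The claim follows. □
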